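\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}

\def\pleq{\preccurlyeq}
\def\defeq{\stackrel{\mathrm{def}}{=}}
\def\eps{\epsilon}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\err{\mathrm{err}}
\def\opt{\mathrm{OPT}}
\def\abs#1{\left|#1\right|}
\def\xn#1{\|#1\|_X}
\def\ip#1#2{\langle #1,#2\rangle}

\title{Hardness of Spectrally Partitioning the Generators\\ of Succinctly Given Circulant Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A circulant graph with $k$ pairs of generators splits into two circulant subgraphs when its generators are partitioned. Gavva and Zhang (2025) showed that if the generators form an arithmetic progression, then a partition with relative spectral error $O(k^{-1/2})$ can be found in time polynomial in $k$, however large the number $n$ of vertices is. This error matches the Marcus-Spielman-Srivastava bound.

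We ask how far this can be extended, in time polynomial in $k$ and $\log n$, to other graphs that are promised to have a generator partition with error $O(k^{-1/2})$. We prove that finding a partition with error below $ck^{-1/4}$ is NP-hard, for an absolute constant $c>0$. For every fixed $\delta>0$, this holds even if $n\le 2^{k^\delta}$ and all but $k^{1/2+\delta}$ of the generator pairs come from one arithmetic progression. The threshold $k^{-1/4}$ is the limit of NP-hardness up to a factor $O(\log^7 n)$, unless the polynomial hierarchy collapses. Indeed, we show that randomly signing a suitable pairing of the generators achieves the square root of the optimal error up to this factor. The pairing can be computed in time polynomial in $n$, or in time polynomial in $k$ and $\log n$ with a statistical zero-knowledge oracle.

Finally, under the Learning With Errors assumption, it is hard even to beat error $1-O(k^{-1/2})$, already for an arithmetic progression with $3\sqrt k$ further pairs of generators. Every partition has error at most $1$.
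\end{abstract}

\section{Introduction}
\label{sec:intro}

The solution of the Kadison-Singer problem shows that a graph whose edges all have small effective resistance can be cut into two spectrally similar halves.

\begin{theorem}[\cite{MSS15,Sri13}]
\label{thm:mss}
Suppose that every edge of a graph $G$ has effective resistance at most $\alpha$. Then $G$ is an edge-disjoint union of spanning subgraphs $G_1$ and $G_2$ whose Laplacian matrices satisfy
\[
-O(\sqrt\alpha)\,L_G\pleq L_{G_1}-L_{G_2}\pleq O(\sqrt\alpha)\,L_G .
\]
\end{theorem}

Such a partition can now be found in time polynomial in the size of $G$ \cite{EJ26,Kat26,JSS26}. For a circulant graph one can ask for more. The graph is described by its number of vertices $n$ and its generators $\pm a_1,\ldots,\pm a_k\in\Z_n$, and it has $\alpha=\Theta(1/k)$. Partitioning the generators gives two halves that are again circulant, and one may hope to do this without ever listing the vertices.

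Gavva and Zhang \cite{GZ25} achieved this when $a_1,\ldots,a_k$ form an arithmetic progression. They obtain error $O(1/\sqrt k)$ in time polynomial in $k$. They also proved that for rapidly growing generators every generator partition has error $\Omega(\sqrt{(\log k)/k})$. So the strongest possible extension of their algorithm would find a partition with error $O(1/\sqrt k)$ \emph{whenever one exists}. We show that, unless $\mathrm P=\mathrm{NP}$, every efficient algorithm misses this goal by a polynomial factor, even for generating sets that differ little from a progression.

\subsection{Our Results}

Throughout, $X=X(\Z_n,\pm A)$ is a connected circulant graph, where $\abs A=k$ and $\pm A$ has $2k$ distinct elements. The \emph{error} of a partition $A=A_1\cup A_2$ is the least $\eps$ such that
\[
-\eps L_X\pleq L_{X(\Z_n,\pm A_1)}-L_{X(\Z_n,\pm A_2)}\pleq \eps L_X .
\]
We write $\opt(X)$ for the least error of a partition. It always lies between $1/\sqrt{8k}$ and $1$. The input consists of $n$ and $A$ in binary, so an \emph{efficient} algorithm is one that runs in time polynomial in $k$ and $\log n$, as the algorithm of \cite{GZ25} does. Our hardness results refer to this model. They do not exclude running times polynomial in $n$.

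We begin with NP-hardness.

\begin{theorem}
\label{thm:np}
There is an absolute constant $c_1>0$ for which the following tasks are NP-hard.
\begin{enumerate}
\item Distinguish $\opt(X)\le 300\,k^{-1/2}$ from $\opt(X)\ge c_1k^{-1/4}$.
\item Given $X$ with $\opt(X)\le 300\,k^{-1/2}$, find a partition with error less than $c_1k^{-1/4}$.
\end{enumerate}
For every fixed $\delta>0$, they remain NP-hard when $n\le 2^{k^\delta}$ and $A$ consists of a progression $\{1,\ldots,P\}$ and at most $k^{1/2+\delta}$ other elements.
\end{theorem}

The gap in Theorem \ref{thm:np} is between an error and its square root. Our next theorem shows that NP-hardness stops there, up to a power of $\log n$. It uses the Statistical Difference problem, which is complete for statistical zero knowledge (see Section \ref{sec:problems}).

\begin{theorem}
\label{thm:alg}
There is a randomized algorithm that, for every $X$, finds with probability at least $1-1/n$ a partition with error
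\[
O\big(\sqrt{\opt(X)}\cdot\log^7 n\big).
\]
It can be run in time polynomial in $n$, or in time polynomial in $k$ and $\log n$ with an oracle for Statistical Difference. Consequently, for some absolute constant $c_2$, finding a partition with error at most $c_2\sqrt{\opt(X)}\log^7n$ is not NP-hard, even under randomized Turing reductions, unless the polynomial hierarchy collapses.
\end{theorem}

When $\opt(X)=O(k^{-1/2})$ and $n\le 2^{k^\delta}$, this error is $O(k^{-1/4+7\delta})$. So the exponent $1/4$ in the second task of Theorem \ref{thm:np} is the best one that can hold for all $\delta>0$, unless the hierarchy collapses.

Above this threshold the problem is still intractable, under the standard assumption of lattice cryptography.

\begin{theorem}
\label{thm:lwe}
Assume that Learning With Errors with polynomial modulus is hard (Assumption \ref{ass:lwe}). Then, for an absolute constant $c_3$, no efficient randomized algorithm solves either of the following tasks with probability at least $3/4$.
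\begin{enumerate}
\item Given $X$ with $\opt(X)\le c_3/\sqrt k$, find a partition with error less than $1-c_3/\sqrt k$.
\item Given $X$ and a partition, distinguish the case where this partition has error at most $c_3/\sqrt k$ from the case where $\opt(X)\ge 1-c_3/\sqrt k$.
\end{enumerate}
For every fixed $\delta>0$, this remains true when $n\le 2^{k^\delta}$ and $A$ consists of a progression $\{1,\ldots,P\}$ and at most $3\sqrt k$ other elements.
\end{theorem}

This gap spans essentially the whole range of possible errors. Gavva and Zhang remark that checking a given partition may need time polynomial in $n$. The second task shows that, under the assumption, even a very rough check cannot be done efficiently.

\subsection{Our Approaches}

A partition is a vector of signs $x\in\{\pm1\}^A$, and its error is
\begin{equation}
\label{eqn:err}
\err(x)=\max_{\theta}\frac{\abs{\sum_{a\in A}x_a(1-\cos a\theta)}}{\sum_{a\in A}(1-\cos a\theta)},
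\end{equation}
where $\theta$ ranges over the frequencies $2\pi j/n$ with $0<j<n$. In most discrepancy problems a reduction may choose its constraints freely. Here the frequencies form a group. If some of them encode constraints, then a good signing must also handle all of their sums and multiples.

\paragraph*{NP-hardness}
We encode all constraints in the first moment of one cluster of generators. Consider frequencies at which the phases within the cluster differ by about $\tau$. After normalization, the cluster contributes $O(\tau^2)$ to the numerator of \eqref{eqn:err} if its signed first moment vanishes. If the moment is large, it can contribute $\Omega(\tau)$. We add progressions of length $W$, which raise the denominator to about $1+W\tau^2$. The resulting errors are $O(1/W)$ and $\Omega(1/\sqrt W)$. A vanishing first moment is a linear condition, so it handles all combinations of frequencies at once. One long progression absorbs the discrepancy of the short ones, and we take $W\approx\sqrt k$.

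\paragraph*{Achieving the square root of the optimal error}
We show that the above loss is the worst possible. The graph defines a norm on $\Z_n$. If a signing has error $\eps$, then its positive and negative generators nearly cancel after smoothing at any scale much larger than $\sqrt\eps$ in this norm. Cancelling them scale by scale gives a pairing of the generators whose total variance is $\eps$ times a power of $\log n$. Giving each pair random opposite signs yields error about $\sqrt\eps$. The best pairing is a minimum-weight matching, so the only difficult step is to estimate the norm. This amounts to comparing a random walk on $X$ with a translate of itself.

\paragraph*{Hardness from Learning With Errors}
Samples of Learning With Errors look uniform, but there is a secret frequency at which all of their phases are small. If we use them as generators, a few other generators dominate \eqref{eqn:err} at that frequency. We arrange three special generators so that two of them must receive opposite signs, and the algorithm cannot tell which two.

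\subsection{Related Works}

\paragraph*{Hardness of discrepancy}
Charikar, Newman and Nikolov \cite{CNN11} proved that it is NP-hard to improve on Spencer's bound by more than a constant factor, even when the optimum is zero. Spielman and Zhang \cite{SZ22} proved the analogue for Weaver's problem, where it is NP-hard to distinguish error $0$ from error $\Omega(\sqrt\alpha)$. This is the closest earlier result, and we reduce from the same set splitting problem. Their hardness lies below the bound of Theorem \ref{thm:mss}, while ours lies polynomially above it. We know of no earlier hardness result for partitioning generators.

\paragraph*{Cayley graph sparsifiers}
If generators may be reweighted, every abelian Cayley graph has a spectral sparsifier with $O(\eps^{-2}\log n)$ generators \cite{BKMT26}. Over $\mathbb F_2^d$, nearly optimal sparsifiers can be computed in time polynomial in $k$ and $d$ \cite{KPS25}. The square of our norm, evaluated at a generator, is its \emph{importance} in \cite{HLMPZ26} and its \emph{sensitivity} in \cite{MTPKF22}. Those works bound the sum of these quantities by a power of $\log n$. We include a short proof of the bound that we need.

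\paragraph*{Techniques that we borrow}
Randomly signing a matching is a classical method in discrepancy theory \cite{MWW93}. Our bound on the best pairing is analogous to Rio's comparison of Wasserstein and Zolotarev distances on the line \cite{Rio09}. Its proof adapts multiscale transport arguments such as that of \cite{DSS13}, and it selects radii in the spirit of Bourgain's regular Bohr sets \cite{Bou99}. Ruling out NP-hardness by comparing a distribution with its translate goes back to Goldreich and Goldwasser \cite{GG00}. The entropy estimate for this comparison follows \cite{KV83,BDKY15}. Hiding a frequency in random-looking integers is an idea from lattice cryptography \cite{Reg04}.

\paragraph*{Organization of the paper}
Section \ref{sec:prelim} fixes notation and states the results that we cite. Sections \ref{sec:np}, \ref{sec:alg} and \ref{sec:lwe} prove Theorems \ref{thm:np}, \ref{thm:alg} and \ref{thm:lwe}, respectively. Three routine proofs appear in the appendices.

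\section{Preliminaries}
\label{sec:prelim}

We write $[m]=\{1,\ldots,m\}$ and $\ell(t)\defeq1-\cos t=2\sin^2(t/2)$. The following properties are elementary.

\begin{fact}
\label{fac:ell}
For all real $s,t$ and every integer $j$:
\begin{enumerate}
\item[(a)] $\sqrt{\ell(s+t)}\le\sqrt{\ell(s)}+\sqrt{\ell(t)}$, and hence $\ell(jt)\le j^2\ell(t)$;
\item[(b)] $\ell(s+t)+\ell(s-t)\le2\ell(s)+2\ell(t)$;
\item[(c)] $\abs{\ell(s)-\ell(t)}=\sqrt{\ell(s-t)\,\ell(s+t)}$;
\item[(d)] $\ell(t)\le t^2/2$, and $\ell(t)\ge 2t^2/\pi^2$ if $\abs t\le\pi$.
\end{enumerate}
\end{fact}

\subsection{Circulant Graphs}

Let $\Theta=\{2\pi j/n:j\in\Z_n\}$, regarded as a group modulo $2\pi$. For $x\in\{\pm1\}^A$ put
\[
\lambda(\theta)\defeq\sum_{a\in A}\ell(a\theta),\qquad \lambda_x(\theta)\defeq\sum_{a\in A}x_a\ell(a\theta).
\]
The character $g\mapsto e^{ig\theta}$ is an eigenvector of $L_X$ with eigenvalue $2\lambda(\theta)$. It is also an eigenvector of the difference of the Laplacians of the two parts, with eigenvalue $2\lambda_x(\theta)$. This gives Equation \eqref{eqn:err}. Since $X$ is connected, $\lambda(\theta)>0$ for $\theta\ne0$.

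For $f:\Z_n\to\R$ we let $\widehat f(\theta)=\sum_gf(g)e^{-ig\theta}$. Then $\widehat{f*f'}=\widehat f\,\widehat{f'}$, and Parseval's identity reads $\|f\|_2^2=\frac1n\sum_\theta|\widehat f(\theta)|^2$. The next fact is proved in Appendix \ref{app:prelim}.

\begin{fact}
\label{fac:range}
We have $1/\sqrt{8k}\le\opt(X)\le1$, and every edge of $X$ has effective resistance $\Theta(1/k)$.
\end{fact}

\subsection{Computational Problems}
\label{sec:problems}

An instance of \emph{(3,2-2) Set Splitting} consists of four-element sets $S_1,\ldots,S_r\subseteq[m]$ such that each element of $[m]$ lies in at most three sets. We delete the elements that lie in no set, so that $r\le m\le4r$. An assignment $z\in\{\pm1\}^m$ \emph{splits} $S_j$ if $\sum_{i\in S_j}z_i=0$.

\begin{theorem}[Lemma 3.2 of \cite{SZ22}, building on \cite{Gur04}]
\label{thm:split}
For some constant $\gamma\in(0,1)$, it is NP-hard to distinguish instances in which some assignment splits every set from instances in which every assignment leaves at least $\gamma r$ sets unsplit.
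\end{theorem}

An instance of \emph{Statistical Difference} consists of two Boolean circuits, each of which samples a distribution from uniform input bits. An oracle for this problem must answer ``far'' if the total variation distance between the distributions is at least $2/3$, and ``close'' if it is at most $1/3$. Otherwise it may give either answer.

\begin{theorem}[\cite{SV03,MX10,BHZ87}]
\label{thm:szk}
A language that is decidable in bounded-error probabilistic polynomial time with an oracle for Statistical Difference lies in $\mathrm{AM}\cap\mathrm{coAM}$. If such a language is NP-complete, then the polynomial hierarchy collapses.
\end{theorem}

In \emph{Learning With Errors} (LWE), a secret $s\in\Z_q^d$ is chosen uniformly. Each sample is $(u,\ip us+e)\in\Z_q^{d+1}$, where $u$ is uniform and $e$ is drawn from an error distribution $\chi$ on $\Z$, all independently.

\begin{assumption}
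\label{ass:lwe}
For every integer $c\ge2$ there are an efficiently computable modulus $2\le q\le d^{O(1)}$ and a distribution $\chi$ with $\Pr(\abs e>q/d^c)=d^{-\omega(1)}$ such that the following holds. No randomized polynomial-time algorithm distinguishes $d^c$ LWE samples from $d^c$ uniform vectors in $\Z_q^{d+1}$ with advantage at least $1/20$ for all large $d$.
\end{assumption}

By Regev's reduction \cite{Reg09}, this holds unless a polynomial-time quantum algorithm approximates the length of the shortest vector of every lattice within a polynomial factor.

\section{NP-Hardness for Generators Close to an Arithmetic Progression}
\label{sec:np}

In this section we prove the following reduction and deduce Theorem \ref{thm:np}. Its guarantees hold for every sufficiently large modulus, so they do not depend on the factorization of $n$.

\begin{theorem}
\label{thm:reduction}
Consider an instance of (3,2-2) Set Splitting with $m$ elements and $r$ sets. Let $W\ge18/\gamma$ and $P\ge\max\{W^2,m^6\}$ be powers of two. In time polynomial in $P$ one can compute a set $A\supseteq[P]$ of $k=P+rW+2m$ positive integers, elements $a_1,\ldots,a_m\in A$, and an integer $n_0=k^{O(r)}$, such that for every $n\ge n_0$ the graph $X=X(\Z_n,\pm A)$ has the following properties.
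\begin{enumerate}
\item If some assignment splits every set, then $\opt(X)\le210/W$.
\item If $\err(x)<\gamma/(26\sqrt W)$, then the assignment $z_i=x_{a_i}$ leaves fewer than $\gamma r$ sets unsplit.
\end{enumerate}
\end{theorem}

\subsection{From Integer Vectors to Circulant Graphs}

It is convenient to design generators in several dimensions. A \emph{template} is a set $U$ of $k$ nonzero vectors in $\Z_{\ge0}^{D+1}$. We number the coordinates $0,\ldots,D$ and denote the basis vectors by $e_0,\ldots,e_D$. For $\omega\in\R^{D+1}$ and $x\in\{\pm1\}^U$ let
\[
\ell_v(\omega)\defeq\ell(\ip v\omega),\qquad
\lambda^U(\omega)\defeq\sum_{v\in U}\ell_v(\omega),\qquad
\lambda^U_x(\omega)\defeq\sum_{v\in U}x_v\ell_v(\omega).
\]
By periodicity we may always assume that $\omega\in[-\pi,\pi]^{D+1}$.

Set $N=7k\sum_{v\in U}\|v\|_1$, $n_0=2N^{D+1}$, and $\iota(v)=\sum_jv_jN^j$. The map $\iota$ is injective on $U$, and its values lie strictly between $0$ and $n_0/2$. We let $A=\iota(U)$ and identify signs on $A$ with signs on $U$. Our templates contain $e_0$, so $1\in A$ and the circulant graph is connected.

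\begin{lemma}
\label{lem:transfer}
Let $n\ge n_0$, and let $x$ be any signs on the generators of $X(\Z_n,\pm A)$. If $|\lambda^U_x|\le\eps\lambda^U$ everywhere, then $\err(x)\le\eps$. Conversely, for every $\omega$,
\[
\err(x)\ge\frac{|\lambda_x^U(\omega)|-1/k}{\lambda^U(\omega)+1/k}.
\]
\end{lemma}

\begin{proof}
For the first statement, take $\omega=(\theta,N\theta,\ldots,N^D\theta)$.

For the second, let $d_j$ be the first base-$N$ digit of the fractional part of $\omega_j/2\pi$. The numbers in $[0,1)$ whose base-$N$ expansion starts with $d_0,\ldots,d_D$ form a half-open interval of length $N^{-D-1}$. This interval contains $\theta/2\pi$ for some $\theta\in\Theta$. For every $j$, the angle $N^j\theta$ is then within $2\pi/N$ of $\omega_j$ modulo $2\pi$. As $\ell$ is $1$-Lipschitz,
\[
\sum_{v\in U}\abs{\ell(\iota(v)\theta)-\ell_v(\omega)}\le\frac{2\pi}N\sum_{v\in U}\|v\|_1\le\frac1k .
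\]
Hence $|\lambda^U_x(\omega)|-1/k\le|\lambda_x(\theta)|\le\err(x)\lambda(\theta)\le\err(x)(\lambda^U(\omega)+1/k)$.
\end{proof}

\subsection{Padding with Arithmetic Progressions}

The next construction adds chosen terms to the denominator of \eqref{eqn:err} at a small cost in the numerator. Let $W,P\ge4$ be powers of two with $r^2W\le P$. Let $h_1,\ldots,h_r\in\Z_{\ge0}^{D+1}$ be nonzero vectors, not necessarily distinct, that vanish in coordinate $0$. Their \emph{padding} is the template
\[
U_0\defeq\{se_0:s\in[P]\}\ \cup\ \{se_0+h_j:\ j\in[r],\ (j-1)W<s\le jW\}.
\]
It has $P+rW$ elements, and $\iota$ maps its first part onto $[P]$.

\begin{lemma}
\label{lem:pad}
There are signs $y$ on $U_0$, computable in time polynomial in $P$, such that for all $\omega\in[-\pi,\pi]^{D+1}$:
\begin{enumerate}
\item[(a)] $\omega_0^2\le20\,\lambda^{U_0}(\omega)/P$;
\item[(b)] $\sum_j\ell_{h_j}(\omega)\le2\lambda^{U_0}(\omega)/W$;
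\item[(c)] $\lambda^{U_0}(\omega)=W\sum_j\ell_{h_j}(\omega)$ if $\omega_0=0$;
\item[(d)] $|\lambda^{U_0}_y(\omega)|\le60\,\lambda^{U_0}(\omega)/\sqrt P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fact \ref{fac:ell} gives $2\omega_0^2/\pi^2\le\ell_{e_0}\le2\ell_{se_0}+2\ell_{(s+1)e_0}$. Summing over odd $s<P$ proves (a). It also gives $\ell_{h_j}\le2\ell_{se_0+h_j}+2\ell_{se_0}$. Summing over the pairs $(j,s)$ in the definition of $U_0$ proves (b), since each $s$ occurs at most once. Part (c) is immediate.

For (d), let $M\in\{W,P\}$. The Rudin-Shapiro polynomial $R$ of degree $M/4-1$ has coefficients $\pm1$ and satisfies $\abs R\le\sqrt{M/2}$ on the unit circle \cite{Rud59}. Define signs $y_1,\ldots,y_M$ by
\[
\sum_{s=1}^My_s\zeta^s=\zeta(1-\zeta)(1-\zeta^2)R(\zeta^4).
\]
These signs sum to zero. So for every vector $v$,
\[
\Big|\sum_{s=1}^My_s\ell_{v+se_0}(\omega)\Big|\le\Big|\sum_{s=1}^My_se^{is\omega_0}\Big|\le\sqrt{2M}\,\omega_0^2 .
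\]
We sign each of the $r+1$ progressions in $U_0$ in this way. Then $|\lambda_y^{U_0}|\le(\sqrt{2P}+r\sqrt{2W})\,\omega_0^2\le3\sqrt P\,\omega_0^2$, and (d) follows from (a).
\end{proof}

\subsection{Encoding Set Splitting in a First Moment}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
Take $D=r+1$. Let $U_0$ be the padding of $e_1,\ldots,e_r$, which is allowed because $r^2W\le m^2\sqrt P\le P$. For $i\in[m]$ define
\[
v_i=\sum_{j:\,i\in S_j}e_j,\qquad p_i=ie_0+e_{r+1}+v_i,\qquad p_i'=ie_0+e_{r+1}.
\]
Let $U=U_0\cup\{p_i,p'_i:i\in[m]\}$, $A=\iota(U)$ and $a_i=\iota(p_i)$. Here $N=O(k^3)$, so $n_0=k^{O(r)}$. For a given $\omega$ we write $t_i=\ip{v_i}\omega$. Every assignment $z$ satisfies
\begin{equation}
\label{eqn:moment}
\sum_{i=1}^mz_it_i=\sum_{j=1}^rb_j\omega_j,\qquad\text{where } b_j=\sum_{i\in S_j}z_i .
\end{equation}

\emph{Property 1.} Suppose that $z$ splits every set. We give $p_i$ the sign $z_i$ and $p_i'$ the sign $-z_i$, and we sign $U_0$ as in Lemma \ref{lem:pad}. Fix $\omega\in[-\pi,\pi]^{D+1}$ and let $F(t)=\ell(\omega_{r+1}+t)$. The vectors $p_i,p_i'$ contribute
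\[
\Gamma=\sum_{i=1}^mz_i\big(F(i\omega_0+t_i)-F(i\omega_0)\big)
\]
to the signed sum. Expand $F$ around $0$. The constant terms cancel, and the linear terms add up to $F'(0)\sum_iz_it_i$, which is zero by \eqref{eqn:moment}. Since $\abs{F''}\le1$,
\[
\abs\Gamma\le\frac12\sum_{i=1}^m\big((i\omega_0+t_i)^2+(i\omega_0)^2\big)
\le\frac32m^3\omega_0^2+\sum_{i=1}^mt_i^2
\le\frac32m^3\omega_0^2+12\sum_{j=1}^r\omega_j^2 .
\]
In the last step we used that each $t_i$ has at most three terms and each $\omega_j$ appears in four of the $t_i$. By Fact \ref{fac:ell}(d) and Lemma \ref{lem:pad}(b), $\sum_{j=1}^r\omega_j^2\le10\lambda^U/W$. Together with parts (a) and (d) of that lemma, this gives
\[
|\lambda_x^U|\le\Big(\frac{60}{\sqrt P}+\frac{30m^3}P+\frac{120}W\Big)\lambda^U\le\frac{210}W\lambda^U .
\]
Lemma \ref{lem:transfer} now gives Property 1.

\emph{Property 2.} Let $x$ be any signs on $U$, and suppose that $z_i=x_{p_i}$ leaves at least $\gamma r$ sets unsplit. Then $\sum_j\abs{b_j}\ge2\gamma r$. Put $\tau=W^{-1/2}$, and define two points $\omega^+$ and $\omega^-$ by
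\[
\omega^\pm_0=0,\qquad\omega^\pm_j=\tau\,\mathrm{sign}(b_j)\quad(j\in[r]),\qquad\omega^\pm_{r+1}=\pm\pi/2 .
\]
We have $\ell_{p_i}(\omega^\pm)=1\pm\sin t_i$, and every other vector of $U$ contributes equally at the two points. Since $\abs{t_i}\le3\tau$, Equation \eqref{eqn:moment} gives
\[
\frac{\lambda^U_x(\omega^+)-\lambda^U_x(\omega^-)}2=\sum_{i=1}^mz_i\sin t_i
\ge\tau\sum_j\abs{b_j}-\frac{m(3\tau)^3}6\ge2\gamma r\tau-18r\tau^3\ge\gamma r\tau .
\]
So $|\lambda_x^U|\ge\gamma r\tau$ at one of the two points. At both points, Lemma \ref{lem:pad}(c) gives $\lambda^U\le Wr\tau^2/2+3m\le12.5\,r$. Also $1/k\le\tau^4\le\gamma r\tau/2$. By Lemma \ref{lem:transfer},
\[
\err(x)\ge\frac{\gamma r\tau/2}{13r}=\frac\gamma{26\sqrt W}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:np}]
We may assume that $\delta<1$. Let $W$ be the least power of two that exceeds both $m^{3/\delta}$ and a large constant depending on $\gamma$ and $\delta$. Apply Theorem \ref{thm:reduction} with $P=W^2$ and $n=n_0$. Then $W^2\le k\le2W^2$ and $m\le k^{\delta/6}$. Hence $rW+2m\le k^{1/2+\delta}$ and $\log_2n=O(r\log k)\le k^\delta$.

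Let $c_1=\gamma/26$. In the first case of Theorem \ref{thm:split} we have $\opt(X)\le210/W\le300/\sqrt k$. In the second case $\opt(X)\ge c_1/\sqrt W\ge c_1k^{-1/4}$. So the first task is NP-hard.

Given an algorithm for the second task, we run it on $X$, read the assignment $z$ from its output, and count the unsplit sets. The count is below $\gamma r$ in the first case, and it cannot be below $\gamma r$ in the second. This step does not require computing the error of the output.
\end{proof}

\section{An Algorithm Achieving the Square Root of the Optimal Error}
\label{sec:alg}

In this section we prove Theorem \ref{thm:alg}. For $g,h\in\Z_n$ define
\[
\xn g\defeq\max_{\theta\in\Theta\setminus\{0\}}\sqrt{\frac{\ell(g\theta)}{\lambda(\theta)}},\qquad
w(g,h)\defeq\xn{g-h}^2\,\xn{g+h}^2 .
\]
We have $\xn{-g}=\xn g$, and $\xn{g+h}\le\xn g+\xn h$ by Fact \ref{fac:ell}(a). Every generator has norm at most $1$. We write $B(R)=\{g:\xn g\le R\}$.

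A \emph{pairing} is a collection $M$ of two-element subsets of $A\cup\{0\}$ in which each element of $A$ appears exactly once. The element $0$ may appear any number of times. The \emph{weight} of $M$ is $w(M)=\sum_{\{a,b\}\in M}w(a,b)$, and $\Phi(X)$ denotes the least weight of a pairing. The following unconditional bounds are the main step.

\begin{theorem}
\label{thm:pairing}
For every $X$,
\[
\Omega\Big(\frac{\Phi(X)}{\log^{11}n}\Big)\le\opt(X)\le O\Big(\sqrt{\Phi(X)\log n}\Big).
\]
\end{theorem}

The upper bound comes from random signs.

\begin{lemma}
\label{lem:random}
Give the two members of each pair of $M$ opposite signs, uniformly and independently over the pairs, and discard the signs given to $0$. With probability at least $1-1/n$, the resulting signs have error at most $\sqrt{2w(M)\ln(2n^2)}$.
\end{lemma}

\begin{proof}
For $\theta\ne0$, the ratio $\lambda_x(\theta)/\lambda(\theta)$ is a sum of the numbers $(\ell(a\theta)-\ell(b\theta))/\lambda(\theta)$, for $\{a,b\}\in M$, with independent uniform signs. By Fact \ref{fac:ell}(c), their squares add up to at most $w(M)$. By Hoeffding's inequality, the stated bound fails at $\theta$ with probability at most $1/n^2$. A union bound finishes the proof.
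\end{proof}

\subsection{Properties of the Norm}

\begin{claim}
\label{clm:witness}
If $\xn g^2\ge t>0$, then some $\theta_0\in\Theta$ satisfies $\ell(g\theta_0)\ge1$ and $\lambda(\theta_0)\le5/t$.
\end{claim}

\begin{proof}
Choose $\theta$ with $\ell(g\theta)\ge t\lambda(\theta)>0$, and let $\psi\in(0,\pi]$ be the distance from $g\theta$ to $2\pi\Z$. Let $j=\lfloor\pi/\psi\rfloor$ and $\theta_0=j\theta$. Then $\pi/2\le j\psi\le\pi$, so $\ell(g\theta_0)\ge1$. By Fact \ref{fac:ell}, $\lambda(\theta_0)\le j^2\lambda(\theta)\le j^2\psi^2/(2t)\le5/t$.
\end{proof}

\begin{lemma}
\label{lem:sum}
$\sum_{a\in A}\xn a^2\le300\ln n$.
\end{lemma}

\begin{proof}
Let $Z(t)=\sum_{\theta\in\Theta}e^{-t\lambda(\theta)}$, and let $\E_t$ denote expectation under the distribution $\rho_t(\theta)=e^{-t\lambda(\theta)}/Z(t)$. Suppose that $0<t\le\xn a^2$, and take $\theta_0$ from Claim \ref{clm:witness} with $g=a$. Fact \ref{fac:ell}(b) gives, for every $\theta$,
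\[
\lambda(\theta+\theta_0)+\lambda(\theta-\theta_0)\le2\lambda(\theta)+10/t,
\qquad
\ell(a(\theta\pm\theta_0))\ge\tfrac12-\ell(a\theta).
\]
The first inequality and the AM-GM inequality show that $\rho_t(\theta+\theta_0)+\rho_t(\theta-\theta_0)\ge2e^{-5}\rho_t(\theta)$. Shifting the summation variable by $\pm\theta_0$, we get
\[
\E_t\,\ell(a\theta)\ge\sum_\theta\frac{\rho_t(\theta+\theta_0)+\rho_t(\theta-\theta_0)}2\,\min_\pm\ell(a(\theta\pm\theta_0))
\ge e^{-5}\Big(\frac12-\E_t\,\ell(a\theta)\Big).
\]
Thus $\E_t\,\ell(a\theta)\ge1/(2+2e^5)\ge1/300$. Since $Z(0)=n$ and $Z(1)\ge1$,
\[
\ln n\ge\ln Z(0)-\ln Z(1)=\int_0^1\E_t\,\lambda(\theta)\,dt\ge\frac1{300}\sum_{a\in A}\xn a^2. \qedhere
\]
\end{proof}

Let $\Lambda\defeq\lceil\log_2(2n)\rceil$. Lemma \ref{lem:sum} yields smoothing kernels at every scale. We construct them in Appendix \ref{app:alg}.

\begin{claim}
\label{clm:kernel}
For every $R>0$ there is a probability distribution $\sigma$ supported on $B(R)$ such that $\lambda(\theta)\abs{\widehat\sigma(\theta)}^2\le600\Lambda^3/R^2$ for all $\theta\in\Theta$.
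\end{claim}

\subsection{From Good Signs to a Light Pairing}

Let $\mu:\Z_n\to\R$ have sum zero, and let $\mu^+$ and $\mu^-$ be its positive and negative parts. A \emph{transport plan} for $\mu$ is a nonnegative function $\Pi$ on $\Z_n\times\Z_n$ with marginals $\mu^+$ and $\mu^-$. Its \emph{cost} is $\sum_{g,h}\Pi(g,h)w(g,h)$.

\begin{lemma}
\label{lem:transport}
Suppose that $\mu$ has sum zero and is supported on $B(1)$. Let $0<R_0\le\cdots\le R_J$, where $J\ge1$ and $R_J\ge1$. Let $\nu_1,\ldots,\nu_{J-1}$ be probability distributions such that each $\nu_1*\cdots*\nu_j$ is supported on $B(R_j)$. Put $\mu_0=\mu$ and $\mu_j=\mu_{j-1}*\nu_j$. Then $\mu$ has a transport plan of cost at most $64\sum_{j=0}^{J-1}E_j$, where
\[
E_j\defeq R_{j+1}^2\sum_{y\in\Z_n}\abs{\mu_j(y)}\,\min\{1,\xn y+R_{j+1}\}^2 .
\]
\end{lemma}

\begin{proof}
We treat $\mu^+$ and $\mu^-$ as divisible positive and negative mass, and every portion remembers its origin. In round $j$, for $1\le j<J$, we spread each remaining portion by convolving its position with $\nu_j$. Then, at each point, we match as much positive mass as possible with an equal amount of negative mass, and remove both. By induction, the positions of the mass left after round $j$ are distributed as $\mu_j^+$ and $\mu_j^-$. In round $J$ we match all remaining mass arbitrarily. Let $\Pi(g,h)$ be the amount of positive mass with origin $g$ that is matched to negative mass with origin $h$. This is a transport plan for $\mu$.

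Consider positive mass with origin $g$ that is at $y$ after $j$ rounds and is matched in round $j+1$ to mass with origin $h$. Then $\xn{g-y}\le R_j$ and $\xn{g-h}\le2R_{j+1}$. The second bound holds for $j+1<J$ because both origins are within $R_{j+1}$ of the meeting point, and for $j+1=J$ because $g,h\in B(1)$. Moreover $\xn{g+h}\le2$, and
\[
\xn{g+h}\le2\xn g+\xn{g-h}\le2\xn y+4R_{j+1}.
\]
So $w(g,h)\le64R_{j+1}^2\min\{1,\xn y+R_{j+1}\}^2$. The positive mass at $y$ after $j$ rounds is at most $\abs{\mu_j(y)}$. Hence round $j+1$ costs at most $64E_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pairing}]
Lemma \ref{lem:random} gives the upper bound. For the lower bound, let $x$ have error $\eps=\opt(X)$, and define
\[
\mu=\sum_{a\in A}x_a(\mathbf 1_{a}+\mathbf 1_{-a}-2\cdot\mathbf 1_0),
\]
where $\mathbf 1_g$ is the indicator of $g$. Then $\widehat\mu=-2\lambda_x$, so $\abs{\widehat\mu}\le2\eps\lambda$ on $\Theta$.

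We first check that $\Phi(X)$ is at most the cost of any transport plan for $\mu$. The weight $w(g,h)$ does not change when $g$ or $h$ is negated. So we may identify $g$ with $-g$ and divide the plan by two. The result is a feasible solution of a transportation problem in which each $a$ with $x_a=1$ has supply $1$, each $a$ with $x_a=-1$ has demand $1$, and $0$ has an integer supply or demand. Such a problem has an integral optimal solution, and an integral solution is a pairing.

\emph{Choice of the kernels.} Let $R_j=(4\Lambda)^j/\sqrt k$, and let $J\ge1$ be least with $R_J\ge1$. Then $J=O(\Lambda)$. Fix $1\le j<J$ and write $R=R_{j-1}$. There is an $s\in\{0,4R,\ldots,4(\Lambda-1)R\}$ with
\begin{equation}
\label{eqn:regular}
\abs{B(s+4R)}\le2\abs{B(s)},
\end{equation}
since otherwise $\abs{B(4\Lambda R)}>2^\Lambda>n$. Let $\beta$ be the uniform distribution on $B(s)$. Take $\sigma$ from Claim \ref{clm:kernel} for the radius $R$, and set $\nu_j=\sigma*\sigma*\beta$. By induction, $\nu_1*\cdots*\nu_j$ is supported on $B(s+3R)\subseteq B(R_j)$. So Lemma \ref{lem:transport} applies, and it suffices to show that $E_j=O(\eps\Lambda^{10})$ for every $j$.

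\emph{The term $j=0$.} We have $\sum_y\abs{\mu(y)}\le4k$. By Lemma \ref{lem:sum} and Fact \ref{fac:range},
\[
E_0\le R_1^2\Big(4\sum_{a\in A}\xn a^2+8kR_1^2\Big)=O(\Lambda^4/k)=O(\eps\Lambda^4).
\]

\emph{The terms $j\ge1$.} Keep the notation $R,s,\sigma,\beta$ from the definition of $\nu_j$. The Fourier coefficients of a probability distribution have modulus at most $1$, so $|\widehat{\mu_j}|\le2\eps\lambda\,|\widehat\sigma|^2\,|\widehat\beta|$. By Claim \ref{clm:kernel} and Parseval's identity,
\begin{equation}
\label{eqn:l2}
\|\mu_j\|_2\le\frac{1200\,\eps\Lambda^3}{R^2}\,\|\beta\|_2=\frac{1200\,\eps\Lambda^3}{R^2\sqrt{\abs{B(s)}}}.
\end{equation}
The support of $\mu_j$ is covered by the ball $B(s+4R)$ together with the sets $g+B(s+3R)$, where $g\in\pm A$ and $\xn g>R$. By \eqref{eqn:regular}, each of these sets has at most $2\abs{B(s)}$ elements. Let $\eta(y)=\min\{1,\xn y+R_{j+1}\}$. On the set with such a center $g$ we have
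\[
\eta(y)\le\xn g+4\Lambda R+16\Lambda^2R\le21\Lambda^2\xn g .
\]
Using $\eta^4\le\eta^2\le1$ and Lemma \ref{lem:sum}, we obtain
\begin{equation}
\label{eqn:support}
\sum_{y:\,\mu_j(y)\ne0}\eta(y)^4\le2\abs{B(s)}\Big(1+441\Lambda^4\sum_{g\in\pm A}\xn g^2\Big)=O(\Lambda^5)\abs{B(s)} .
\end{equation}
The Cauchy-Schwarz inequality with \eqref{eqn:l2} and \eqref{eqn:support} gives
\[
E_j\le(16\Lambda^2R)^2\cdot\frac{1200\,\eps\Lambda^3}{R^2}\cdot O(\Lambda^{5/2})=O(\eps\Lambda^{10}). \qedhere
\]
\end{proof}

\subsection{Estimating the Norm by Random Walks}

Let $K$ be the power of two with $4k\le K<8k$. Let $\kappa$ be the distribution on $\Z_n$ that gives probability $1/K$ to each element of $\pm A$ and the remaining probability to $0$. Let $Y_T$ be the sum of $T$ independent steps $\xi_1,\ldots,\xi_T$ drawn from $\kappa$. A circuit of size polynomial in $k$, $T$ and $\log n$ samples $Y_T$ exactly. We denote by $d_T(g)$ the total variation distance between $Y_T$ and $Y_T+g$.

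\begin{lemma}
\label{lem:walk}
Let $T\ge1$ and $t=T/K$. If $\xn g^2\ge200t$, then $d_T(g)\ge2/3$. If $\xn g^2\le t/(18\ln n)$, then $d_T(g)\le1/3$.
\end{lemma}

\begin{proof}
Let $p_T$ be the distribution of $Y_T$. Since $0\le2\lambda/K\le1$, we have $\widehat{p_T}=(1-2\lambda/K)^T\ge1-2t\lambda$. If $\xn g^2\ge200t$, then Claim \ref{clm:witness} gives $\theta_0$ with $\ell(g\theta_0)\ge1$ and $\widehat{p_T}(\theta_0)\ge0.95$. Therefore
\[
2d_T(g)\ge\widehat{p_T}(\theta_0)\,|1-e^{-ig\theta_0}|\ge0.95\sqrt2>4/3 .
\]

For the second statement we use entropy, measured with natural logarithms. The mutual information $I_T=I(\xi_1;Y_{T+1})$ equals $H(Y_{T+1})-H(Y_T)$, and it is nonincreasing in $T$ by the data processing inequality. Since $I_0+\cdots+I_T\le\ln n$, we get $I_T\le(\ln n)/T$.

Put $f_h(y)=\sqrt{p_T(y-h)}$ and $F=\sqrt{p_{T+1}}$. The quantity $I_T$ is the average, over $h$ drawn from $\kappa$, of the Kullback-Leibler divergence of $f_h^2$ from $F^2$. Each such divergence is at least $\|f_h-F\|_2^2$. Since $K\kappa(0)\ge k$,
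\[
\sum_{a\in A}\|f_a-f_0\|_2^2\le2\sum_{a\in A}\|f_a-F\|_2^2+2k\|f_0-F\|_2^2\le2KI_T\le\frac{2\ln n}t .
\]
By Parseval's identity, $\|f_h-f_0\|_2^2=\frac2n\sum_\theta\ell(h\theta)|\widehat{f_0}(\theta)|^2$ for every $h$. As $\ell(g\theta)\le\xn g^2\lambda(\theta)$, it follows that
\[
\|f_g-f_0\|_2^2\le\xn g^2\sum_{a\in A}\|f_a-f_0\|_2^2\le\frac19 .
\]
Finally, $d_T(g)=\frac12\|f_g^2-f_0^2\|_1\le\|f_g-f_0\|_2$ by the Cauchy-Schwarz inequality.
\end{proof}

\subsection{Computing the Partition}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
The algorithm first estimates $\xn g^2$ for each $g=a\pm b$, where $a$ and $b$ are distinct elements of $A\cup\{0\}$. Such a $g$ is nonzero, so $\ell(g\theta)$ has mean $1$ over $\Theta$. Hence $1/(2k)\le\xn g^2\le4$.

In time polynomial in $n$ we can compute $\xn g^2$ within a factor of two from its definition. With the oracle, we instead ask about the pair $(Y_T,Y_T+g)$ for $T=1,2,4,\ldots$, and stop at the first answer ``close''. By Lemma \ref{lem:walk}, this happens with $T=O(k\log n)$, and the final value $t=T/K$ satisfies $\xn g^2<200t$. If $T>1$, then the previous answer was ``far'', so $\xn g^2>t/(36\ln n)$. If $T=1$, then $\xn g^2\ge1/(2k)\ge t$. In both cases $t$ estimates $\xn g^2$ within a factor $O(\log n)$.

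These estimates determine every weight $w(a,b)$ within a factor $O(\log^2n)$. We find a pairing $M$ of least estimated weight. This is a minimum-weight perfect matching problem on $A$ and $k$ copies of $0$, where two copies are joined with weight zero. By Theorem \ref{thm:pairing},
\[
w(M)=O(\Phi(X)\log^2n)=O(\opt(X)\log^{13}n).
\]
Signing $M$ as in Lemma \ref{lem:random} gives error $O(\sqrt{\opt(X)}\log^7n)$ with probability at least $1-1/n$.

For the last statement, suppose that a randomized reduction decides SAT with probability at least $2/3$, in polynomial time $S$, whenever its oracle returns partitions with error at most $c_2\sqrt{\opt(X)}\log^7n$. We simulate this oracle, giving the same answer to repeated queries. If a query has $n\ge20S$, we run the algorithm that uses Statistical Difference. If $n<20S$, we run the other version $O(\log S)$ times, evaluate the errors within a factor of two, and return the best output. For a large enough constant $c_2$, each answer is invalid with probability at most $1/(20S)$. So SAT is decidable in bounded-error polynomial time with an oracle for Statistical Difference, and Theorem \ref{thm:szk} applies.
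\end{proof}

\section{Hardness of Beating the Trivial Error under Learning With Errors}
\label{sec:lwe}

In this section we prove Theorem \ref{thm:lwe}. Fix an integer $c\ge\max\{2,1/\delta\}$, take $q$ and $\chi$ from Assumption \ref{ass:lwe}, and let $d$ be large. Put
\[
m=d^c,\qquad Q=mq,\qquad g=(0,\ldots,0,\lfloor q/2\rfloor)\in\Z^{d+1}.
\]
A \emph{list} is a sequence $H$ of $m$ vectors in $[Q]^{d+1}$. For $\omega\in\R^{d+1}$ we write $\lambda^H(\omega)=\sum_{h\in H}\ell_h(\omega)$. We call $H$
\begin{itemize}
\item \emph{spread}, if $\ell_g(\omega)\le160\lambda^H(\omega)/m^3$ for every $\omega$ with $\lambda^H(\omega)<m/8$;
\item \emph{planted}, if some $\omega$ satisfies $\lambda^H(\omega)\le20/m$ and $\ell_g(\omega)\ge1$.
\end{itemize}
We \emph{lift} $m$ vectors of $\Z_q^{d+1}$ to a list by replacing each coordinate, independently, with a uniform element of $[Q]$ in the same class modulo $q$. The following claim is proved in Appendix \ref{app:lwe}.

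\begin{claim}
\label{clm:lists}
With probability $1-o(1)$, the lift of $m$ uniform vectors is spread. With probability $1-o(1)$, the lift of $m$ LWE samples is planted.
\end{claim}

Given three lists $H_1,H_2,H_3$, we build a template with $D=3(d+1)$. Divide the coordinates $1,\ldots,D$ into three blocks of size $d+1$. Place the vectors of $H_b$, and a copy $g_b$ of $g$, in block $b$. Let $U_0$ be the padding of the $3m$ list vectors, where $W=4$ and $P$ is the least power of two with $P\ge36m^2$. Let $U=U_0\cup\{u_1,u_2,u_3\}$, where
\[
u_1=g_2+g_3,\qquad u_2=g_1+g_3,\qquad u_3=g_1+g_2 .
\]
Let $X$ be the resulting circulant graph with $n=n_0$. It has $k=P+12m+3=\Theta(m^2)$, and $12m+3\le3\sqrt k$ elements of $A$ lie outside $[P]$. Also $\log_2n=O(d\log d)\le k^\delta$.

\begin{lemma}
\label{lem:three}
The following statements hold, also after any permutation of the indices $1,2,3$.
\begin{enumerate}
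\item If $H_2$ and $H_3$ are spread, then $\opt(X)=O(1/m)$.
\item If $H_1$ is planted and $x_{u_2}=x_{u_3}$, then $\err(x)\ge1-81/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first statement, sign $U_0$ as in Lemma \ref{lem:pad}, and give $u_1,u_2,u_3$ the signs $+,+,-$. The padding contributes at most $10\lambda^U/m$ to $|\lambda^U_x|$. By Lemma \ref{lem:transfer}, it remains to show that $\ell_{u_1}+\abs{\ell_{u_2}-\ell_{u_3}}=O(\lambda^U/m)$ at every $\omega$.

This is clear if $\lambda^U\ge m/4$. Otherwise, Lemma \ref{lem:pad}(b) gives $\lambda^{H_2}+\lambda^{H_3}\le\lambda^U/2<m/8$, where each list is evaluated on its own block of $\omega$. Since both lists are spread,
\[
\ell_{g_2\pm g_3}\le2\ell_{g_2}+2\ell_{g_3}\le160\lambda^U/m^3 .
\]
This bounds $\ell_{u_1}$ and $\ell_{u_2-u_3}$. We also have $\ell_{u_2+u_3}\le2\ell_{u_2}+2\ell_{u_3}\le2\lambda^U$. So Fact \ref{fac:ell}(c) gives $\abs{\ell_{u_2}-\ell_{u_3}}\le18\lambda^U/m^{3/2}$, as required.

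For the second statement, let $\omega$ be the point from the definition of a planted list on block $1$, and zero in all other coordinates. By Lemma \ref{lem:pad}(c), $\lambda^{U_0}(\omega)\le80/m$. Moreover $\ell_{u_1}(\omega)=0$ and $\ell_{u_2}(\omega)=\ell_{u_3}(\omega)\ge1$. By Lemma \ref{lem:transfer},
\[
\err(x)\ge\frac{2-81/m}{2+81/m}\ge1-\frac{81}m. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lwe}]
Since $36m^2\le k\le87m^2$, we can choose an absolute constant $c_3$ so that $c_3/\sqrt k$ exceeds all of the $O(1/m)$ error terms in this section.

Suppose that an efficient algorithm solves the first task. We may assume that it outputs some signs on every input within its time bound. Given $m$ challenge vectors, choose $b\in\{1,2,3\}$ uniformly. Let $H_b$ be the lift of the challenge, and let the other two lists be independent and uniform. Run the algorithm on $X$, and accept if the two vectors $u_i$ with $i\ne b$ receive the same sign.

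If the challenge is uniform, then $X$ is independent of $b$. Among any three signs two are equal, so we accept with probability at least $1/3$. If the challenge consists of LWE samples, then with probability $1-o(1)$ the list $H_b$ is planted and the other two are spread. In that event, Lemma \ref{lem:three} shows that $X$ satisfies the promise and that every correct output makes us reject. So we accept with probability at most $1/4+o(1)$. The advantage is at least $1/12-o(1)$, which contradicts Assumption \ref{ass:lwe}.

For the second task we use only the lift $H$ of the challenge, with $D=d+1$. Let $U$ consist of $g$ and the padding of $H$, with the same $W$ and $P$. The same bounds on $k$, on $n$ and on the number of elements outside $[P]$ hold. Let $x$ agree with the signs of Lemma \ref{lem:pad} on the padding, and let $x_g=1$.

If $H$ is spread, then the two cases in the proof of Lemma \ref{lem:three} give $\ell_g\le8\lambda^U/m$ and $\ell_g\le80\lambda^U/m^3$, respectively. Hence $\err(x)=O(1/m)$. If $H$ is planted, then at some $\omega$ the vector $g$ contributes at least $1$ and the padding contributes at most $80/m$. By Lemma \ref{lem:transfer}, every signing then has error at least
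\[
\frac{1-81/m}{1+81/m}\ge1-\frac{162}m .
\]
By Claim \ref{clm:lists}, an efficient algorithm for the second task would distinguish LWE samples from uniform vectors with advantage at least $1/2-o(1)$.
\end{proof}

\appendix

\section{Missing Proofs in Section \ref{sec:prelim}}
\label{app:prelim}

\begin{proof}[Proof of Fact \ref{fac:range}]
Clearly $\abs{\lambda_x}\le\lambda\le2k$. Since $\pm A$ has $2k$ distinct elements, the mean of $\lambda_x^2$ over $\Theta$ is $(\sum_ax_a)^2+k/2$. So $\err(x)\ge\sqrt{k/2}/(2k)=1/\sqrt{8k}$.

Every effective resistance is at least $1/(2k)$, because the degree is $2k$. For an edge $\{0,a\}$, send flow $1/(2k)$ along the walk $0,\,b,\,a+b,\,a$ for each $b\in\pm A$. An edge occurs at most once in each of the three positions, so it carries flow at most $3/(2k)$. The absolute values of the edge flows add up to at most $3$. This unit flow therefore has energy at most $9/(2k)$, which bounds the effective resistance.
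\end{proof}

\section{Missing Proofs in Section \ref{sec:alg}}
\label{app:alg}

\begin{proof}[Proof of Claim \ref{clm:kernel}]
Let $f(g)=\exp(-\Lambda\xn g/R)$ and $Z=\sum_gf(g)\ge1$. Let $\sigma$ be the distribution proportional to $\max\{f-\frac1{2n},0\}$. It is supported on $B(R)$, because $e^{-\Lambda}\le\frac1{2n}$. Its normalizing constant is at least $Z-\frac12\ge Z/2$.

We use the inequality $|e^{-s}-e^{-t}|\le\abs{s-t}(e^{-s}+e^{-t})/2$. For $a\in A$ it gives
\[
\sum_g\abs{\sigma(g+a)-\sigma(g)}\le\frac2Z\sum_g\abs{f(g+a)-f(g)}\le\frac{2\Lambda\xn a}R .
\]
The left side is at least $\abs{\widehat\sigma(\theta)}\,|1-e^{ia\theta}|=\abs{\widehat\sigma(\theta)}\sqrt{2\ell(a\theta)}$. We square, sum over $a\in A$, and apply Lemma \ref{lem:sum}:
\[
\lambda(\theta)\abs{\widehat\sigma(\theta)}^2\le\frac{2\Lambda^2}{R^2}\sum_{a\in A}\xn a^2\le\frac{600\Lambda^3}{R^2}. \qedhere
\]
\end{proof}

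\section{Missing Proofs in Section \ref{sec:lwe}}
\label{app:lwe}

\begin{proof}[Proof of Claim \ref{clm:lists}]
First consider LWE samples with secret $s$, and take $\omega=\frac{2\pi}q(-s,1)$. A lifted sample $h$ with error $e$ has $\ip h\omega\equiv2\pi e/q$ modulo $2\pi$. With probability $1-o(1)$ all errors satisfy $\abs e\le q/m$. In that case $\lambda^H(\omega)\le\frac m2(2\pi/m)^2\le20/m$. Also $\ip g\omega\in[2\pi/3,\pi]$, so $\ell_g(\omega)\ge1$.

Now consider uniform vectors. Their lifts are independent and uniform in $[Q]^{d+1}$. Let
\[
\Omega=\{\omega\in\R^{d+1}:2\pi/Q\le\|\omega\|_\infty\le\pi\}.
\]
For $\omega\in\Omega$, summing a geometric series in the largest coordinate gives
\[
\big|\E\,e^{i\ip h\omega}\big|\le\frac1{Q\sin(\|\omega\|_\infty/2)}\le\frac\pi{Q\|\omega\|_\infty}\le\frac12 .
\]
So $\E\,\ell_h(\omega)\ge1/2$. By Hoeffding's inequality, $\lambda^H(\omega)<m/4$ with probability at most $e^{-m/32}$.

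Divide $[-\pi,\pi]^{d+1}$ into at most $(51Q(d+1))^{d+1}=e^{O(d\log d)}$ cubes of side at most $1/(8Q(d+1))$. On one cube, each $\ell_h$ varies by at most $1/8$. Choose a point of $\Omega$ in every cube that meets $\Omega$. Since $m\ge d^2$, a union bound over these points shows that, with probability $1-o(1)$, we have $\lambda^H\ge m/8$ on all of $\Omega$.

Assume this event, and let $\omega\in[-\pi,\pi]^{d+1}$ be nonzero with $\lambda^H(\omega)<m/8$. Then $\|\omega\|_\infty<2\pi/Q$. The integer $j=\lceil2\pi/(Q\|\omega\|_\infty)\rceil$ satisfies $2\pi/Q\le j\|\omega\|_\infty\le4\pi/Q\le\pi$, so $j\omega\in\Omega$. By Fact \ref{fac:ell}(a) and (d),
\[
\lambda^H(\omega)\ge\frac m{8j^2}\ge\frac{mQ^2\|\omega\|_\infty^2}{128\pi^2},
\qquad
\ell_g(\omega)\le\frac{q^2\|\omega\|_\infty^2}8=\frac{Q^2\|\omega\|_\infty^2}{8m^2}.
\]
Hence $\ell_g(\omega)\le16\pi^2\lambda^H(\omega)/m^3\le160\lambda^H(\omega)/m^3$, and $H$ is spread.
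\end{proof}

\end{document}
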